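# Nonconvex proxies and malicious noise: lower bounds for gradient descent on large-margin halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that γ-margin halfspaces can be learned efficiently to error ε at malicious noise rate $\Theta(\varepsilon\gamma\sqrt{\log(1/\gamma)})$, whereas a halfspace that minimizes a convex proxy tolerates only $O(\varepsilon\gamma)$. We bound what can be gained by running gradient descent on an arbitrary nonincreasing proxy, convex or not, from many data-independent starting points.

For batch descent on large samples, under a mild step-size condition, the gain is at most a constant factor. One distribution with noise rate $O(\varepsilon\gamma)$, randomly rotated, defeats all such proxies unless there are $(1/\varepsilon)^{\Omega(1/\gamma^2)}$ starting points. The rate and the exponent are both optimal up to constants. For batch descent on samples of any size, with the same step-size condition, $R$ starting points tolerate at most $O(\varepsilon\gamma\sqrt{\log R})$. For one-pass stochastic descent with no step-size condition, the best of $T$ iterates tolerates at most $O(\varepsilon\gamma\sqrt{\log T})$. The last two bounds hold for $R$ and $T$ up to $\exp(\gamma^{-\Omega(1)})$.

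## 1 Introduction

A convex loss charges a badly misclassified example an unbounded amount, and this lets a few corrupted examples control its minimizer. A familiar remedy is to use a bounded loss such as a sigmoid, and to run gradient descent from several starting points. This paper asks how much noise that remedy withstands when the only assumption on the data is a margin.

We use Valiant's malicious noise model [16]. The target is $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$ for a unit vector $\mathbf w\in\mathbf R^n$. Clean examples $(\mathbf x,f(\mathbf x))$ come from a distribution $\mathcal D$ on the unit ball under which $|\mathbf w\cdot\mathbf x|\ge\gamma$ always holds. Independently with probability $\eta$, each example is replaced by a labeled point of the ball chosen by an adversary. An *instance* consists of $\mathbf w$, $\mathcal D$ and the adversary. The *error* of $\mathbf v$ is $\Pr_{\mathcal D}[\mathrm{sign}(\mathbf v\cdot\mathbf x)\ne f(\mathbf x)]$. We call $\mathbf z=y\mathbf x$ a *signed example* and $\mathbf v\cdot\mathbf z$ its *margin*.

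The Perceptron and smooth boosting reach error $\varepsilon$ at noise rate $\Theta(\varepsilon\gamma)$ [15]. Long and Servedio [13] raised this to $\Theta(\varepsilon\gamma\sqrt{\log(1/\gamma)})$ by boosting majorities of random halfspaces. They also proved that minimizers of convex proxies stop at $O(\varepsilon\gamma)$, and they asked for a learner that attains the higher rate with a single halfspace. Their lower bound makes descent on a nonconvex proxy a natural candidate for attaining or exceeding that rate.

**Our results.** The following definition covers all nonincreasing proxies at once.

**Definition 1** *An $L$-descent sequence for a sample $\mathbf z_1,\dots,\mathbf z_m$ is a sequence $\mathbf v_0,\mathbf v_1,\dots$ with*
$$\mathbf v_{t+1}=\pi_t\Big(\mathbf v_t+\frac1m\sum_{i=1}^m\omega_t(\mathbf v_t\cdot\mathbf z_i)\,\mathbf z_i\Big).$$
*Here $\omega_t:\mathbf R\to[0,\infty)$ is $L$-Lipschitz. The map $\pi_t:\mathbf R\to\mathbf R$ is nondecreasing, fixes $0$, and is applied to each coordinate.*

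A gradient step of size $\lambda$ on a nonincreasing proxy $\phi$ has $\omega_t=-\lambda\phi'$. The usual step sizes for smooth optimization give $L\le2$, and we allow $L=1/\eta$. The maps $\pi_t$ include proximal steps for the componentwise regularizers of [13]. They also include *rescalings* $x\mapsto\beta_tx$ with $\beta_t\ge0$, which express weight decay and projection onto a ball or sphere. Both $\omega_t$ and $\pi_t$ may change at every step, and they may be chosen with knowledge of the sample and the target.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large universal constants, and we assume $\varepsilon,\gamma\le c$. Starting points may be deterministic or random, but must be independent of the instance and the sample. Our instances are random, so averaging gives a fixed bad instance for each algorithm.

**Theorem 1** *Let $m\ge1$ and $1\le k\le c/\gamma^2$ be integers, and let $\eta=C\varepsilon\gamma\sqrt k$. There is a random instance in dimension at most $1/\gamma^2$ with the following property. For any $R$ starting points, with probability at least $1-4Re^{-ck}$, every iterate of every $(1/\eta)$-descent sequence from those points, on a sample of size $m$, has error greater than $\varepsilon$.*

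On large samples the factor $\sqrt k$ can be removed, even against exponentially many starting points.

**Theorem 2** *Let $\eta=1400\varepsilon\gamma$. There is a random instance in dimension $O(\gamma^{-4}\log(1/\varepsilon))$ with the following property. Let $T\ge1$, let $m$ be at least a fixed polynomial in $T,1/\varepsilon,1/\gamma$, and take any $R$ starting points. With probability at least $1-5R\varepsilon^{c/\gamma^2}$, every $(1/\eta)$-descent sequence from those points whose maps $\pi_t$ are rescalings has error greater than $\varepsilon$ at all times $t\le T$. If sample averages are replaced by expectations under the noisy distribution, the same holds with $T=\infty$.*

Theorem 2 is tight in two ways (Section 3.4). A convex proxy tolerates noise rate $c\varepsilon\gamma$ from one starting point. Also, $\varepsilon^{-C/\gamma^2}$ random starting points are likely to include a good hypothesis before any descent takes place. So above the convex threshold, descent from a random point has the same success exponent as guessing, up to a constant factor.

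The third result concerns stochastic methods, whose fluctuations might be expected to free them from traps.

**Informal paraphrase of Theorem 3** *Suppose that an algorithm repeatedly replaces its vector by a nonnegative combination of that vector and a fresh signed example or random direction. Suppose that the coefficients depend on a fresh example only through its margin, label and norm. Then for $2\le T\le\exp(c\gamma^{-1/2})$, noise of rate $O(\varepsilon\gamma\sqrt{\log T})$ can keep the error of its first $T$ iterates above $\varepsilon$.*

For $\varepsilon\ge\gamma^{O(1)}$, Theorems 1 and 3 show that these methods cannot beat the rate of [13] by more than a constant factor in polynomial time. All three theorems are unconditional. They concern the stated families of algorithms, and do not assert that the instances are hard for other algorithms.

**Our approach.** Any proxy gives equal weight to two examples with equal margins. We pair a clean example with a noisy one, so that the vectors giving them equal margins form a hyperplane. On that hyperplane, the clean example pushes toward the good hypotheses with strength $O(\gamma)$, and the noisy one pushes back with strength $\Omega(1)$. A small amount of noise therefore creates a wall that no proxy can cross. Theorem 1 uses $k$ independent walls.

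Theorem 2 uses a single wall, and makes the *clean* data carry nearly every starting point behind it. A high-dimensional component in the examples blurs their margins. Until the wall is reached, no proxy can use those margins to single out the examples that would lead to the target.

For Theorem 3 we show that an exponential of the correlation with the hidden direction is a supermartingale while that correlation lies in a certain band. The dimension is chosen so that this holds for small and large steps alike.

**Related work.** Ben-David et al. [4] give further lower bounds for convex proxies. Birnbaum and Shalev-Shwartz [5] recover the rate of [13] with a kernel. Daniely, Linial and Shalev-Shwartz [8] show that efficient kernel methods with convex losses gain at most a polylogarithmic factor over $\varepsilon\gamma$. Hardness results that do not assume convexity give smaller ratios of error to noise. Daniely [7] rules out subpolynomial ratios. For proper learners, Diakonikolas, Kane and Manurangsi [9] rule out $(1/\gamma)^{a}$ for some $a>0$, assuming NP ≠ RP and the Sliding Scale Conjecture.

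Nonconvex descent does outperform convex proxies under well-behaved marginal distributions [10]. Zhang et al. [18] give distribution-free guarantees using exponentially many random initializations.

Bad local minima for a single neuron have long been known [6], and Auer, Herbster and Warmuth [1] multiply them by using orthogonal copies. Theorem 1 borrows that device, as well as the division into small and large samples from [13]. The proof of Theorem 3 is a drift argument in the style of Hajek [12]. Tracking stochastic descent by its correlation with a hidden direction is also standard; see [3].

## 2 The basic trap for Theorem 1

We describe instances by their signed examples. In every construction, for clean and noisy examples alike, $y$ is a fair coin independent of $\mathbf z$, and $\mathbf x=y\mathbf z$. Thus the error of $\mathbf v$ is $\Pr[\mathbf v\cdot\mathbf z<0]+\frac12\Pr[\mathbf v\cdot\mathbf z=0]$, where $\mathbf z$ is clean.

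### 2.1 A wall in the plane

Let $\mathbf e,\mathbf e'$ be distinct coordinate vectors and let $0<\kappa\le1/8$. Define three points of the unit ball by
$$\mathbf p=\kappa(\mathbf e+2\mathbf e'),\qquad \mathbf q=\kappa(\mathbf e-2\mathbf e'),\qquad \mathbf o=\mathbf q+\tfrac12(\mathbf e'-\mathbf e).$$
The points $\mathbf p,\mathbf q$ will be clean and $\mathbf o$ will be noisy. Put $d(\mathbf v)=\mathbf v\cdot(\mathbf e-\mathbf e')$.

**Lemma 1** *Suppose that $\mathbf q$ and $\mathbf o$ have sample frequencies satisfying $6\kappa f_q\le f_o\le2/L$. Suppose that all examples other than $\mathbf p,\mathbf q,\mathbf o$ are orthogonal to $\mathbf e$ and $\mathbf e'$. If $d(\mathbf v_0)\le0$, then every iterate of every $L$-descent sequence gives $\mathbf p$ or $\mathbf q$ a nonpositive margin.*

**Proof:** Since $\mathbf v\cdot\mathbf p+3\mathbf v\cdot\mathbf q=4\kappa d(\mathbf v)$, it suffices to show that each step preserves $d\le0$. We have $d(\mathbf p)=-\kappa$, $d(\mathbf q)=3\kappa$ and $d(\mathbf o)=3\kappa-1\le-1/2$. The margins of $\mathbf q$ and $\mathbf o$ differ by $|d(\mathbf v)|/2$. So the gradient step increases $d$ by at most
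$$3\kappa f_q\,\omega(\mathbf v\cdot\mathbf q)-\tfrac12f_o\,\omega(\mathbf v\cdot\mathbf o)\le3\kappa f_q\big(\omega(\mathbf v\cdot\mathbf q)-\omega(\mathbf v\cdot\mathbf o)\big)\le\tfrac32\kappa f_qL|d(\mathbf v)|\le\tfrac12|d(\mathbf v)|.$$
Thus $d\le0$ after that step. A nondecreasing $\pi_t$ preserves the order of the two coordinates. ∎

### 2.2 Proof of Theorem 1

Let $m_0=1/(1000\varepsilon\gamma^2)$.

**Case 1** ($m\le m_0$): We use a shattered set, as in [11]. Let $N=\lfloor\gamma^{-2}\rfloor-1\ge k$ and choose independent random signs $\sigma_1,\dots,\sigma_N$. Each $\sigma_i\mathbf e_i$ has clean probability $20\varepsilon/N$, and $\mathbf e_0$ has the rest. The target $(\mathbf e_0+\sum_i\sigma_i\mathbf e_i)/\sqrt{N+1}$ has margin at least $\gamma$. The adversary always supplies $\mathbf e_0$.

The expected number of examples other than $\mathbf e_0$ is at most $N/8$. Except with probability $e^{-N/24}$, there are at most $N/4$ of them. By Hoeffding's inequality, a given starting point has $\sigma_iv_i\le0$ for at least $3N/8$ indices, except with probability $e^{-N/32}$. At least $N/8$ of these indices are absent from the sample, and for them the inequality holds forever. The error is then at least $(N/8)(10\varepsilon/N)>\varepsilon$.

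**Case 2** ($m>m_0$): Use $\mathbf e_0$ and $k$ disjoint pairs of further coordinates. In pair $j$, a fair coin decides which coordinate vector is $\mathbf e_j$ and which is $\mathbf e_j'$. Define $\mathbf p_j,\mathbf q_j,\mathbf o_j,d_j$ as in Section 2.1, with $\kappa=\gamma\sqrt{k+1}$. Each $\mathbf p_j$ and each $\mathbf q_j$ has clean probability $20\varepsilon/k$, and $\mathbf e_0$ has the rest. The target $(\mathbf e_0+\sum_j\mathbf e_j)/\sqrt{k+1}$ has margin $\gamma$. The adversary supplies $\mathbf o_1,\dots,\mathbf o_k$ in cyclic order.

Take $C\ge6000$, so that $\eta m\ge2k$ and $\eta\ge3840\varepsilon\kappa$. By Chernoff bounds, except with probability $3e^{-ck}$, the number of noisy examples lies in $[\eta m/2,2\eta m]$ and the $\mathbf q_j$ occur at most $40\varepsilon m$ times in total. Then each $\mathbf o_j$ has frequency between $\eta/(4k)$ and $2\eta$. All but $k/4$ of the $\mathbf q_j$ have frequency at most $160\varepsilon/k$. So the frequency condition of Lemma 1, with $L=1/\eta$, holds for all but $k/4$ pairs.

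For a given starting point the events $d_j\le0$ are independent, each with probability at least $1/2$. At least $3k/8$ of them occur, except with probability $e^{-k/32}$. Lemma 1 then applies to at least $k/8$ pairs, and each contributes at least $10\varepsilon/k$ to the error.

In both cases, a union bound over the starting points finishes the proof. ∎

## 3 Proof of Theorem 2: carrying almost every starting point behind one wall

### 3.1 A comparison of densities

For $N\ge3$, let $\zeta_N$ be one coordinate of a uniformly random unit vector in $\mathbf R^N$. Its density on $[-1,1]$ is proportional to $(1-x^2)^{(N-3)/2}$. We use the standard bounds
$$\mathbf E\,e^{\lambda\zeta_N}\le e^{\lambda^2/(2N)},\qquad \Pr[|\zeta_N|>x]\le2e^{-Nx^2/2}.\tag{1}$$

**Lemma 2** *If $|\Delta|\le1/2$, then every measurable $F\ge0$ satisfies*
$$\mathbf E\,F(\zeta_N/2+\Delta)\le2e^{2N\Delta^2}\,\mathbf E\,F(\zeta_N).$$
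*In particular, $\Pr[\zeta_N<\Delta]\ge\frac14e^{-2N\Delta^2}$.*

**Proof:** Let $p$ be the density of $\zeta_N$. For $|y|<1$, the density of $\zeta_N/2+\Delta$ at $x=y/2+\Delta$ is $2p(y)$. We have
$$1-x^2\ge1-y^2/2-2\Delta^2\ge(1-y^2)(1-2\Delta^2)\ge(1-y^2)e^{-4\Delta^2}.$$
Hence $p(y)\le e^{2N\Delta^2}p(x)$. For the last assertion, let $F$ be the indicator of $(-\infty,\Delta)$. ∎

### 3.2 The instance

Let $N=\lfloor\gamma^{-4}\ln(1/\varepsilon)/256\rfloor$ and $n=N+2$. Then
$$e^{128N\gamma^4}\le\varepsilon^{-1/2},\qquad N^{-1/2}\le\gamma/2.\tag{2}$$
Choose a uniformly random orthonormal pair $\mathbf w,\mathbf u$. Let $\boldsymbol\xi$ be a uniformly random unit vector orthogonal to both, drawn afresh for each example.

For a vector $\mathbf v$, write $a=\mathbf v\cdot\mathbf w$, $b=\mathbf v\cdot\mathbf u$ and $d=a-b$. Let $r$ be the length of the component of $\mathbf v$ orthogonal to $\mathbf w$ and $\mathbf u$. With $\zeta=\zeta_N$, the three types of example are as follows.

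| Type | Signed example | Distribution of its margin |
|---|---|---|
| $+$ | $\gamma(\mathbf w+2\mathbf u)+\boldsymbol\xi/2$ | $\gamma(a+2b)+r\zeta/2$ |
| $-$ | $\gamma(\mathbf w-2\mathbf u)+\boldsymbol\xi/4$ | $\gamma(a-2b)+r\zeta/4$ |
| $0$ | $\gamma(\mathbf w-2\mathbf u)+(\mathbf u-\mathbf w)/4+\boldsymbol\xi/2$ | $\gamma(a-2b)-d/4+r\zeta/2$ |

A clean example has type $-$ with probability $5\varepsilon$ and type $+$ otherwise. Noisy examples have type $0$. All examples lie in the unit ball, and clean ones satisfy $\mathbf w\cdot\mathbf z=\gamma$.

Set $\nu=1/(T\sqrt N)$ and $\delta=\nu\sqrt\varepsilon/3$. Call the sample *typical* if:

- the frequencies of the types satisfy $f_+\ge1/2$, $0<f_-\le6\varepsilon$ and $f_0\ge\eta/2$; and
- within each type, the empirical and true probabilities that $\boldsymbol\xi$ lies in a halfspace differ by at most $\delta$, for all affine halfspaces.

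By Chernoff bounds and uniform convergence for halfspaces [17], a sample of size at least $\mathrm{poly}(T,1/\varepsilon,1/\gamma)$ is typical except with probability $\varepsilon^{1/\gamma^2}$. Fix a typical sample. When expectations replace sample averages, the argument below applies with $\delta=\nu=0$ and no bound on $t$.

We will show that at each time $t\le T$ the iterate satisfies at least one of
$$\text{(I)}\quad d\le t\nu r,\qquad\qquad\text{(II)}\quad6d+|b|\le(\gamma/2+t\nu)\,r.$$
Condition (I) says that the iterate is behind the wall, up to sampling error. Condition (II) describes the region from which it is carried there. By (2), $t\nu\le N^{-1/2}\le\gamma/2$. So if (II) holds and (I) does not, then
$$d>0,\qquad r>0,\qquad6d+|b|\le\gamma r.\tag{3}$$

**Claim 3** *A vector satisfying (I) or (II) has error greater than $\varepsilon$.*

**Proof:** Suppose that (I) holds. Since $\frac14(a+2b)+\frac34(a-2b)=d$, one of the clean types has mean margin at most $\gamma r/\sqrt N$. If $r=0$, the error on that type is at least $1/2$. Otherwise Lemma 2 shows that it is at least
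$$\Pr[\zeta<-4\gamma/\sqrt N]\ge\tfrac14e^{-32\gamma^2}>\tfrac15.$$
Both clean types have probability at least $5\varepsilon$, so the error exceeds $\varepsilon$.

In the remaining case (3) holds, and type $+$ has mean margin $\gamma(d+3b)\le3\gamma^2r$. By Lemma 2 and (2), the error on that type is at least $\Pr[\zeta<-6\gamma^2]\ge\sqrt\varepsilon/4$. The total error is at least $\sqrt\varepsilon/8>\varepsilon$. ∎

### 3.3 No step escapes

Consider a step from $\mathbf v$ with a weight function $\omega$ that is $L$-Lipschitz, where $L=1/\eta$. For $j\in\{+,-,0\}$, let $W_j$ be the sum of $\omega(\mathbf v\cdot\mathbf z_i)/m$ over the examples of type $j$. Let $\bar\omega_j$ be the expectation of $\omega$ under the margin distribution in the table. Integrating by parts against the distribution functions of a typical sample gives
$$|W_j/f_j-\bar\omega_j|\le Lr\delta.\tag{4}$$

Put
$$U=\gamma W_++W_0/4,\qquad V=\gamma W_-.$$
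These measure the pushes that decrease and increase $d$, respectively. Let $b',d',r'$ be the values after the gradient step and before rescaling. From the table,
$$d'-d=-\gamma W_++3\gamma W_--(\tfrac12-3\gamma)W_0\le3V-U,\tag{5}$$
$$|b'-b|\le2(U+V),\qquad\gamma|r'-r|\le\tfrac\gamma2(W_++W_-+W_0)\le\tfrac12(U+V).\tag{6}$$
Write $d^+=\max(d,0)$ and $d^-=\max(-d,0)$.

**Claim 4** *If $\mathbf v$ satisfies (I) or (II), then $7V-U\le d^-+\nu r/3$.*

**Proof:** Note first that
$$7V\le42\varepsilon\gamma\,(W_-/f_-)=0.03\,\eta\,(W_-/f_-).\tag{7}$$

Suppose that (I) holds. We compare type $-$ with the noise. Lemma 2, with $\Delta=d^+/(2r)\le1/(2\sqrt N)$, gives
$$\bar\omega_-\le4\,\mathbf E\,\omega\big(\gamma(a-2b)-d^+/4+r\zeta/2\big).$$
If $r=0$, then $d^+=0$ and this inequality is immediate. The Lipschitz property now gives $\bar\omega_-\le4\bar\omega_0+Ld^-$. By (4) and $f_0\ge\eta/2$,
$$W_-/f_-\le8W_0/\eta+Ld^-+5Lr\delta.$$
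So (7) yields $7V\le0.24W_0+0.03d^-+0.15r\delta$, which suffices.

Otherwise (3) holds, and we compare type $-$ with type $+$. Apply Lemma 2 with $\Delta=-8\gamma b/r$. Since $|\Delta|\le8\gamma^2$, (2) gives $\bar\omega_-\le2\varepsilon^{-1/2}\bar\omega_+$. By (4) and $f_+\ge1/2$,
$$W_-/f_-\le\varepsilon^{-1/2}(4W_++3Lr\delta).$$
So (7) yields $7V\le168\sqrt\varepsilon\,\gamma W_++0.09r\delta/\sqrt\varepsilon$. For $\varepsilon\le168^{-2}$ this is at most $U+\nu r/3$. ∎

Suppose that (I) holds at a time $t<T$. Then $d-t\nu r\le-d^-$. By (5), (6) and Claim 4,
$$d'-(t+1)\nu r'\le-d^--\nu r+(d'-d)+\gamma|r'-r|\le-d^--\nu r+\tfrac12(7V-U)\le0.$$
So (I) holds at time $t+1$.

Suppose instead that only (II) holds. Then $d^-=0$, and
$$\begin{aligned}6d'+|b'|-\big(\gamma/2+(t+1)\nu\big)r'&\le-\nu r+6(3V-U)+\tfrac52(U+V)\\&\le-\nu r+3(7V-U)\le0.\end{aligned}$$
So (II) holds at time $t+1$. Rescaling preserves both conditions.

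It remains to check the starting points. The zero vector satisfies (I). For $\mathbf v_0\ne0$, (1) gives $|a|,|b|\le\gamma\|\mathbf v_0\|/40$ except with probability $4e^{-n\gamma^2/3200}\le4\varepsilon^{c/\gamma^2}$. In that event $r\ge0.9\|\mathbf v_0\|$, and
$$6d+|b|\le\tfrac{13}{40}\gamma\|\mathbf v_0\|\le\gamma r/2,$$
which is (II). Claim 3 and a union bound complete the proof of Theorem 2. ∎

### 3.4 The rate and the exponent are optimal

Both matching bounds are standard, and we recall the arguments.

For the rate, take the convex proxy with $\phi(1)=0$ and $-\phi'(x)=\min\{1,\max\{0,1-x\}\}$. It vanishes on $[1,\infty)$ and is at least $1/2$ on $(-\infty,0]$. Start at $0$, use unit steps, and project onto the ball of radius $1/\gamma$. This is a 1-descent sequence with rescalings.

If at most a $2\eta$ fraction of the sample is noisy, then $\mathbf w/\gamma$ has average loss at most $4\eta/\gamma$. The average loss of $\mathbf v_T$ exceeds this by $O(1/(\gamma^2T))$ [14]. Uniform convergence for Lipschitz losses [2], applied to the clean examples, bounds the error with probability $9/10$ by
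$$O\Big(\frac\eta\gamma+\frac1{\gamma^2T}+\frac1{\gamma\sqrt m}\Big).$$
This is at most $\varepsilon$ when $\eta\le c\varepsilon\gamma$ and $T,m$ are polynomially large.

For the exponent, let $\mathbf v_0$ be a standard Gaussian vector. The event $\mathbf v_0\cdot\mathbf w\ge\sqrt{2\ln(2/\varepsilon)}/\gamma$ has probability $\varepsilon^{O(1/\gamma^2)}$. Given that event, each clean example is misclassified with probability at most $\varepsilon/2$. By Markov's inequality, $\mathbf v_0$ then has error at most $\varepsilon$ with probability at least $1/2$.

## 4 Perceptron-like algorithms have limited malicious noise tolerance

**Definition 2** *An additive online algorithm maintains a vector $\mathbf v$. In each step it requests a vector $\mathbf z$, which is either a fresh signed example or a fresh uniformly random unit vector. It then replaces $\mathbf v$ by $\beta\mathbf v+\omega\mathbf z$. The coefficients $\beta,\omega\ge0$ are arbitrary measurable functions of the past, the algorithm's random bits, $\mathbf v\cdot\mathbf z$, $\|\mathbf z\|$, and the label if there is one.*

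This includes the Perceptron and variants that ignore examples with very negative margin. It includes one-pass stochastic gradient descent on any nonincreasing proxy, with any step sizes. It also allows normalization, isotropic Gaussian perturbations and random restarts.

**Theorem 3** *Let $1\le k\le\gamma^{-1/2}$ and $\eta=C\varepsilon\gamma\sqrt k$. There is a random instance in dimension $O(\sqrt k/\gamma)$ with the following property. For every additive online algorithm with a data-independent starting point, and every $T\ge1$, with probability at least $1-4Te^{-ck}$ all of $\mathbf v_0,\dots,\mathbf v_T$ have error greater than $\varepsilon$.*

**Proof:** We may assume $k\ge64$, since otherwise the bound is trivial for small $c$. Put
$$K=\sqrt k,\qquad N=\lfloor K/(2\gamma)\rfloor,\qquad\mu=K^2/N.$$
Then $\mu\le3K\gamma$ and $K^2\mu\le3\gamma^{1/4}$. We may therefore assume that $K^2\mu$ is below any fixed positive constant.

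*The instance.* Work in $\mathbf R\mathbf e_0\oplus\mathbf R^N$, and choose a uniformly random unit vector $\mathbf u\in\mathbf R^N$. Let $S_\theta$ be the uniform distribution on the unit vectors $\mathbf z\in\mathbf R^N$ with $\mathbf u\cdot\mathbf z=\theta$. A clean signed example comes from $S_{K/N}$ with probability $5\varepsilon$, and equals $\mathbf e_0$ otherwise. Noisy examples come from $S_{-1/K}$. The target $(\mathbf e_0+\mathbf u)/\sqrt2$ has margin at least $\gamma$. All examples have norm 1. Labels are independent of the signed examples, so we may count them among the algorithm's random bits.

*The state.* Let $\hat{\mathbf v}$ be the normalized projection of $\mathbf v$ on $\mathbf R^N$, and set
$$\alpha=\mathbf u\cdot\hat{\mathbf v},\qquad s=\alpha\sqrt N/K.$$
If the projection is zero, take $\hat{\mathbf v}$ to be any unit vector orthogonal to $\mathbf u$, and give it coefficient zero in the next update. For $\mathbf z\sim S_\theta$, the normalized margin $\tau=\hat{\mathbf v}\cdot\mathbf z$ is distributed as
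$$\alpha\theta+\sqrt{(1-\alpha^2)(1-\theta^2)}\;\zeta_{N-1}.\tag{8}$$

If $s\le0$, the error on $S_{K/N}$ is at least $1/2$. If $0<s\le4$, then by (8) and Lemma 2 it is at least
$$\Pr[\zeta_{N-1}<-8\mu/\sqrt N]\ge\tfrac14e^{-128\mu^2}>\tfrac15.$$
So it suffices to show that $s$ is unlikely to exceed 4.

*One step.* Condition on $\mathbf u$, the past and the algorithm's random bits. An update with $\mathbf e_0$ leaves $s$ unchanged or resets it to $0$. For a random direction, also condition on its $\mathbf e_0$-coordinate. Its projection on $\mathbf R^N$ is then a fixed multiple of a uniformly random unit vector.

Thus in every other step, $\hat{\mathbf v}$ is combined with a unit vector $\mathbf z\in\mathbf R^N$, using nonnegative coefficients that depend only on $\tau=\hat{\mathbf v}\cdot\mathbf z$. In particular, clean and noisy examples with the same $\tau$ receive the same coefficients.

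Call such a step *exceptional* if $|\tau|>K/\sqrt N$, except that for an example drawn when $s<2$ we use the threshold $1/2$. While $s\le4$, an exceptional example requires $|\zeta_{N-1}|>K/(2\sqrt N)$ in (8). So by (1), a step of either kind is exceptional with probability at most $2e^{-k/9}$.

Consider a step that is not exceptional. If both coefficients vanish, $s$ is reset to $0$. Otherwise rescale them so that $\|\beta\hat{\mathbf v}+\omega\mathbf z\|=1$, that is,
$$(\beta+\omega\tau)^2+\omega^2(1-\tau^2)=1.\tag{9}$$
The rescaled coefficients still depend only on $\tau$, and both are at most $(1-\tau^2)^{-1/2}\le2/\sqrt3$. Writing $\theta=\mathbf u\cdot\mathbf z$, the new correlation is
$$\alpha'=\beta\alpha+\omega\theta=(\beta+\omega\tau)\alpha+\omega(\theta-\alpha\tau).\tag{10}$$
For a random direction, conditionally on $\tau$,
$$\theta-\alpha\tau\ \text{ is distributed as }\ \sqrt{(1-\alpha^2)(1-\tau^2)}\;\zeta_{N-1}.\tag{11}$$

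*The potential.* Let $Y_t=e^{ks_t}$ until an exceptional step occurs or $s$ exceeds 4. If an exceptional step occurs first or at the same time, set $Y$ to zero from then on. Otherwise freeze $Y$ at its current value. We claim that
$$\mathbf E[Y_{t+1}\mid\mathbf u,\text{past}]\le Y_t+e^{3k}.\tag{12}$$

**Case 1** ($s<2$): An example has $\theta\le K/N$, so (10) gives $s'\le\frac2{\sqrt3}(2+N^{-1/2})\le3$. For a random direction, $\beta+\omega\tau$ lies in $[-2K/\sqrt N,1]$, and hence $(\beta+\omega\tau)\alpha\le2K/\sqrt N$. By (1) and (9)–(11),
$$\mathbf E[e^{ks'}\mid\tau]\le e^{2k}e^{kN/(2(N-1))}\le e^{3k}.$$
This proves (12) in this case.

**Case 2** ($2\le s\le4$): We show that $Y$ does not increase in expectation. Resets only decrease it. By (9), $\beta+\omega\tau\le1-\omega^2(1-\tau^2)/2$. Put $h=\omega\sqrt N$. Using (10), $s\ge2$ and $\tau^2\le1/4$, we get
$$k(s'-s)\le Kh(\theta-\alpha\tau)-\tfrac34\mu h^2.\tag{13}$$
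For a random direction, (1) and (11) give
$$\mathbf E[e^{k(s'-s)}\mid\tau]\le\exp\Big(\frac{K^2h^2}{2(N-1)}-\tfrac34\mu h^2\Big)\le1.$$

For an example, put
$$G=\tau\sqrt N\in[-K,K],\qquad\lambda=1-sG,\qquad D=h\lambda-\tfrac34h^2.$$
The right side of (13) equals $\mu D$ for a clean example, and is at most $\mu D-h$ for a noisy one.

Next we compare the densities $p_{\rm cl}$ and $p_{\rm no}$ of $\tau$ for the two kinds of example. In both cases $|\theta|\le1/K$, and $\alpha^2\le16\mu=O(K^{-2})$. The value of $\zeta$ that produces $\tau$ in (8) therefore satisfies
$$N\zeta^2=\frac{(G-sK\theta)^2}{(1-\alpha^2)(1-\theta^2)}=(G-sK\theta)^2+O(1).$$
Also $N\zeta^4=O(K^2\mu)=O(1)$. So, apart from a common normalizing constant, the logarithm of the density is $-(G-sK\theta)^2/2+O(1)$. This is $-G^2/2+O(1)$ for $\theta=K/N$, and $-G^2/2-sG+O(1)$ for $\theta=-1/K$. Hence there is a universal $c_0>0$ with
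$$p_{\rm no}(\tau)\ge c_0e^\lambda p_{\rm cl}(\tau).\tag{14}$$

It suffices to prove, for each nonexceptional $\tau$, that
$$5\varepsilon(1-\eta)\,p_{\rm cl}(\tau)\,(e^{\mu D}-1)+\eta\,p_{\rm no}(\tau)\,(e^{\mu D-h}-1)\le0.\tag{15}$$
This is clear if $D\le0$. Otherwise $0<\lambda\le5K$, and
$$D\le\min(h\lambda,\lambda^2)\le2e^\lambda\min(h,1).$$
Since $K^2\mu$ is small, $\mu D\le\min(1,h/2)$. Therefore
$$e^{\mu D}-1\le4\mu e^\lambda\min(h,1),\qquad1-e^{\mu D-h}\ge1-e^{-h/2}\ge\tfrac13\min(h,1).$$
With (14), this proves (15) whenever $\eta\ge60\varepsilon\mu/c_0$. Since $\mu\le3\gamma\sqrt k$, it is enough to take $C\ge180/c_0$. This establishes (12).

Finally, (1) gives $\mathbf E\,Y_0\le e^{k/2}$, so $\mathbf E\,Y_T\le(T+1)e^{3k}$. If $s$ exceeds 4 before any exceptional step, then $Y_T>e^{4k}$. By Markov's inequality, the probability that $s$ exceeds 4 by time $T$ is at most
$$(T+1)e^{-k}+2Te^{-k/9}\le4Te^{-k/9}.\qquad∎$$

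## 5 Conclusion

For batch descent on large samples, the $\Theta(\varepsilon\gamma)$ limit of [13] persists without convexity. We do not know whether the factor $\sqrt k$ in Theorems 1 and 3 is necessary. In particular, it is open whether an additive online algorithm can tolerate noise rate $\Omega(\varepsilon\gamma\sqrt{\log(1/\gamma)})$ in polynomial time. Our theorems do not address momentum, preconditioning, data-dependent starting points or votes over iterates, and it would be interesting to know which of these help in the worst case.
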